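# Filters with Logarithmic Memory Are Asymptotically Separable on Mixing State-Space Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Storvik's filter and the extended parameter filter (EPF) of Erol et al. (2013) summarize a growing sequence by a fixed number of running sums. We ask whether the same memory can be put to better use. Let the data come from a fixed stationary, geometrically mixing state-space model, and let their length $T$ tend to infinity. Consider arbitrary filters with $\beta\log_2T$ bits, where $2\beta$ is not an integer. We determine all limiting joint laws of their output and any given additive statistics of the data. Up to closure, these are exactly the laws obtained by keeping $\lfloor2\beta\rfloor$ adaptively chosen running sums. Consequently, a posterior whose limit is a function of additive statistics can be computed in logarithmic memory with vanishing error if and only if that limit depends on finitely many linear combinations of them. For Gaussian-noise transitions with an unknown gain whose true value is zero, and under mild regularity conditions, this criterion is precisely the separability condition of Erol et al. For a sinusoidal model of this kind with $p$ frequencies, error $\varepsilon$ requires order $(\log(1/\varepsilon)/\log\log(1/\varepsilon))^p\log T$ bits, and the EPF statistic attains this order.

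## 1 Introduction

A filter that learns the static parameters of a temporal model online must replace the past by a summary of limited size. Kantas et al. (2015) survey the available methods. Storvik (2002) keeps exact sufficient statistics. Erol et al. (2013) show that such statistics exist for *separable* systems, whose transition function factors as $l(x)^\top h(\theta)$. Their extended parameter filter makes other systems separable by Taylor expansion. In each case the summary amounts to a list of running sums. An expansion of order $M$ in $p$ parameters needs on the order of $M^p$ sums, and the authors single out this growth as a limitation.

Nothing obliges a filter to keep sums. It could keep perturbed parameter samples (Liu and West, 2001), a fitted density (Erol et al., 2016), selected observations, or the state of a trained network. Are separability and the cost $M^p$ features of one design, or of the problem?

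Earlier converse results address different questions. The theorem of Darmois (1935), Koopman (1936) and Pitman (1936) concerns statistics that are exactly sufficient and regular, so it does not constrain approximate algorithms. Hayashi and Tan (2018) find the number of bits in an approximately sufficient statistic of a regular model, but their encoder sees all the data at once. Li et al. (2014) convert streaming algorithms into linear sketches. They require correctness on very long worst-case streams with deletions, and the conclusion can fail when the length is restricted (Kallaugher and Price, 2020).

The closest work bounds the information that a small memory can collect from random data. Braverman et al. (2020) show that computing the majority of $T$ random bits takes $\Omega(\log T)$ bits, and they prove a direct sum theorem. Braverman et al. (2021, 2024) treat larger biases and several passes. For estimating a $D$-dimensional mean with $K$ memory states, Wu et al. (2026, Lemma B.3) bound the trace of the retained Fisher information by $2T(2\log K+D)/\log(T+2)$. This is $(4\beta+o(1))T$ when $K=T^\beta$. Each of these results bounds one measure of performance.

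We describe the whole set of limiting behaviors. On data from a fixed stationary, geometrically mixing model, each $\frac12\log_2T$ bits buy one running sum, and a fraction of that amount buys nothing. Here filters are compared through the limiting joint law of their output and additive statistics of the data, such as a normalized score. We deduce which posteriors with limits of this kind can be computed in logarithmic memory. For systems with an unknown gain that is in fact zero, we obtain a converse to the separability theorem of Erol et al. In a sinusoidal system of this kind, the $M^p$ cost cannot be avoided.

Section 2 gives the setting. Section 3 defines separable filters and states the equivalence. Section 4 applies it to parameter posteriors, and Section 5 treats variants of two models from Erol et al. (2013). All proofs are in the appendices.

## 2 Background

### 2.1 State-space model and additive statistics

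The data come from a stationary state-space model on standard Borel spaces:
$$X_t\mid x_{t-1}\sim p(x_t\mid x_{t-1}),\qquad Y_t\mid x_t\sim p(y_t\mid x_t).$$
We assume **geometric mixing** throughout. That is, for some $\varrho<1$, the law of $(X_0,X_k)$ is within $C\varrho^k$ in total variation of the product of its marginals. Independent data and fully observed chains ($Y_t=X_t$) are included. All probabilities refer to this one data law.

A *window function* $\varphi_t=\varphi(Y_{t-m+1},\dots,Y_t)$ depends on each argument only through a finite partition of the observation space. It may be vector-valued. Terms whose window starts before time 1 are dropped from sums, which does not affect any limit.

We use two standard consequences of mixing. First, the normalized partial sums of a centered window function converge, in finite-dimensional distributions, to a Brownian motion (Ibragimov, 1962). Its covariance is called the long-run covariance of $\varphi$. Second, by the covariance inequality of Davydov (1968), any function $\psi_t$ of $m$ consecutive observations satisfies
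$$\operatorname{Var}\sum_{t\in I}\psi_t\le C_m|I|\,\|\psi_0\|_4^2\quad\text{for every finite set } I. \tag{1}$$

**Definition 1.** A sequence of statistics $W_T(Y_{1:T})\in\mathbb R^D$ is *additive* if $\mathbb E\,W_TW_T^\top\to I$ and, for every $\varepsilon>0$, some window function satisfies
$$\limsup_{T\to\infty}\ \mathbb E\Big|W_T-T^{-1/2}\sum_{t\le T}(\varphi_t-\mathbb E\varphi_t)\Big|^2\le\varepsilon .$$

After a linear correction, $\varphi$ can be taken to have long-run covariance exactly $I$. Hence $W_T\Rightarrow N(0,I)$. By (1), a standardized sum of any function of finitely many consecutive observations is additive, provided the function has a finite fourth moment and nonsingular long-run covariance.

### 2.2 Filters with limited memory

A filter for horizon $T$ starts from a constant $S_0$ and computes
$$S_t=\operatorname{update}_t(S_{t-1},Y_t,\omega_t),\qquad a_T=\operatorname{output}(S_T),$$
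where the $\omega_t$ are independent random seeds. The maps are arbitrary measurable functions. They may depend on $t$, on $T$ and on the data law, and their running time is not restricted.

A *filter of rate* $\beta$ is a sequence of such filters, one for each horizon, in which every $S_t$ takes at most $T^\beta$ values once $T$ is large. Any algorithm that stores a fixed number of $O(\log T)$-bit words has finite rate. This includes particle filters with a fixed number of particles and words of that size.

### 2.3 Separability

Erol et al. (2013) call the system $x_t=f_\theta(x_{t-1})+v_t$ separable if $f_\theta(x)=l(x)^\top h(\theta)$ and the noise has a log-polynomial density. Their Theorem 1 states that the Gibbs density $p(\theta\mid x_{0:T})$ then has a sufficient statistic of fixed dimension. That statistic is a vector of sums $\sum_t\varphi(x_{t-1},x_t)$. The EPF uses the same statistic after replacing $f_\theta$ by a Taylor polynomial in $\theta$.

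## 3 The separable filter

We call a filter separable if it works with running sums. It may choose new sums a bounded number of times.

> **Algorithm 1: Separable filter of rank $d$**
>
> Initialize the *record* with a random symbol from a finite set.
>
> **While** the record does not specify an output:
> 1. Read from the record a stage length $s$, at most $d$ integer-valued window functions, and a finite partition.
> 2. Sum these functions over the next $\lfloor sT\rfloor$ observations.
> 3. Center the sums and divide them by $\sqrt T$.
> 4. Append to the record the cell of the partition that contains the result.
>
> **Return** the output specified by the record.

The possible records form a finite tree that does not depend on $T$. Stage lengths add up to at most 1 along each branch. Cell boundaries must be null sets for the Gaussian limit of the sums. It follows that $(a_T,W_T)$ converges in law for every additive $W_T$.

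With probability tending to one, each sum is within $\frac13\sqrt T\log T$ of its mean. It can therefore be stored modulo $\lceil\sqrt T\log T\rceil$. The record and the current window take $O(1)$ bits. So Algorithm 1 runs with $T^{d/2+o(1)}$ states, apart from an event of vanishing probability.

The algorithm has a continuous counterpart. Let $B$ be a standard Brownian motion in $\mathbb R^D$ on $[0,1]$. A *sensing rule of rank* $d$ follows Algorithm 1, but in each stage it observes the increment of $B$ along at most $d$ orthonormal directions. Its cells have Lebesgue-null boundaries, and its output is denoted by $a$.

**Theorem 1.** *Let the data be stationary and geometrically mixing, let $W_T\in\mathbb R^D$ be additive, and let $\mathcal A$ be a Polish space of outputs. Let $d\ge0$ be an integer and $d/2<\beta<(d+1)/2$. For a probability law $\mu$ on $\mathcal A\times\mathbb R^D$, the following are equivalent.*

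*(a) For some filter of rate $\beta$, $(a_T,W_T)$ converges in law to $\mu$ along a subsequence.*

*(b) $\mu$ is in the weak closure of the limit laws of $(a_T,W_T)$ under separable filters of rank $d$.*

*(c) $\mu$ is in the weak closure of the laws of $(a,B_1)$ under sensing rules of rank $d$.*

The proof is in Appendix B. The rank $d$ does not depend on $D$, so any finite number of statistics can be matched at once.

The equivalence is local, in that the separable filter is built for the given data law. It also covers nearby laws. Suppose an alternative has log-likelihood ratio $\langle h,W_T\rangle-|h|^2/2+o_P(1)$. By Le Cam's third lemma, the limit law under this alternative is $\mu$ tilted by $e^{\langle h,w\rangle-|h|^2/2}$. Matching $\mu$ therefore matches the limiting behavior of the output under every such alternative.

The main step toward Theorem 1 is the following bound.

**Proposition 1.** *Let the data be stationary and geometrically mixing, and let $W_T$ be additive. If $d\ge0$ is an integer and $\beta<(d+1)/2$, then every filter of rate $\beta$ satisfies*
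$$\limsup_{T\to\infty}\ \mathbb E\,\big|\mathbb E[W_T\mid S_T]\big|^2\le d .$$

When $W_T$ is the normalized score, the left side is the trace of the normalized Fisher information in $S_T$. The value $\lfloor2\beta\rfloor$ may be compared with the value $4\beta$ in the bound of Wu et al. (2026) quoted above.

The integer arises as follows. Inspecting the memory more often reveals more information, and the total is bounded. On most time scales, therefore, almost nothing is lost in passing to the next scale. If the retained covariance has trace above $d$, then it has rank at least $d+1$. On each nearly lossless scale, the memory must locate a partial sum that spreads in $d+1$ directions. The costs of the scales add up to $\frac{d+1}2\log_2T$ bits. Appendix A gives the proof.

## 4 Memory needed for the conditional distribution of parameters

### 4.1 Targets with a Gaussian limit

Let $F_T(Y_{1:T})$ be a quantity that we wish to compute. It takes values in a complete separable metric space $(\mathcal A,\operatorname{dist})$ with $\operatorname{dist}\le1$. The main example is a rescaled posterior density, with the total variation distance. The *error* of a filter is $\limsup_T\mathbb E\operatorname{dist}(a_T,F_T)$.

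**Definition 2.** The target has *Gaussian limit* $F$ if
$$(F_T,W_T)\Rightarrow(F(W),W).$$
Here $F$ is measurable, $W_T=(W_T^1,W_T^2,\dots)$ is a finite or infinite sequence whose finite initial segments are additive, and $W$ has independent standard normal coordinates. The *rank* of $F$ is the least $r$ such that $F(W)$ is almost surely a function of $r$ linear forms $\langle v_i,W\rangle$ with $v_i\in\ell^2$. It is infinite if there is no such $r$.

**Theorem 2.** *Let the data be stationary and geometrically mixing, and let the target have Gaussian limit $F$. Let $e_d$ be the infimum of the errors of separable filters of rank $d$.*

*(i) Every filter of rate $\beta<(d+1)/2$ has $\liminf_T\mathbb E\operatorname{dist}(a_T,F_T)\ge e_d$. For every $\beta>d/2$, some filter of rate $\beta$ has error at most $e_d$.*

*(ii) $e_d=0$ if and only if $F$ has rank at most $d$.*

*In particular, the infimum of the rates at which error zero is attainable is half the rank of $F$.*

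The proof is in Appendix C. The cost comes entirely from reading the data sequentially. Since $F_T$ is tight, an encoder that saw all the data could reach any fixed positive error with $O(1)$ bits.

The size of the output plays no role. The outcome $\mathbf 1\{|W_T|^2>c\}$ of a chi-squared test in $D$ dimensions, with $c>0$, is a single bit. It has rank $D$, so reproducing it with vanishing error requires the same rate as reproducing all of $W_T$.

### 4.2 A converse to separability

Consider a system with an unknown gain $\alpha$ and an unknown shape $\theta$:
$$x_t=f^0(x_{t-1})+\alpha f_\theta(x_{t-1})+v_t,\qquad v_t\sim N(0,I). \tag{2}$$
Under the prior, $\alpha\sim N(0,1)$, and $\theta$ is independent and uniform on $[-1,1]^p$. The filter reads the states. Its target is the Gibbs density $p(\alpha,\theta\mid x_{1:T})$, with $x_1$ treated as given, and error is measured in total variation.

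A filter that is accurate for all parameter values must be accurate when $\alpha=0$, that is, when the added term is not needed. We study this case.

**Theorem 3.** *Let the data follow (2) with $\alpha=0$, and let them be stationary and geometrically mixing with marginal law $\pi$. Assume that*
$$|f_\theta(x)|\le\Lambda(x),\qquad|f_\theta(x)-f_{\theta'}(x)|\le\Lambda(x)|\theta-\theta'|,$$
*where $\Lambda$ has all moments under $\pi$, and that no $f_\theta$ is zero in $L^2(\pi)$. Let $r\le\infty$ be the dimension of the span of $\{f_\theta\}$ in $L^2(\pi)$.*

*Then error zero is attainable at every rate $\beta>r/2$. At each rate $\beta<r/2$, the errors of all filters are bounded below by a positive constant. In particular, a filter of finite rate and error zero exists if and only if there are finite-dimensional $l$ and $h$ such that, for every $\theta$,*
$$f_\theta(x)=l(x)^\top h(\theta)\quad\text{for }\pi\text{-almost every }x .$$

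The proof is in Appendix D. For these systems, the sufficient condition of Erol et al. is also necessary, even for algorithms that are randomized, discontinuous and only asymptotically correct.

## 5 Examples

### 5.1 Smooth transition AR model

The first-order STAR model can be written as
$$x_t=a_1x_{t-1}+\frac{(b_1-a_1)\,x_{t-1}}{1+\exp(-\gamma(x_{t-1}-c))}+v_t .$$
Erol et al. take both regime coefficients as known. Suppose instead that only $a_1\in(-1,1)$ is known. Put $\alpha=b_1-a_1$, and let $(\gamma,c)$ be uniform on a rectangle. The assumptions of Theorem 3 hold, since at $\alpha=0$ the data form a Gaussian AR(1) process and $\Lambda$ can be taken to be a polynomial.

For fixed $\gamma\ne0$, different values of $c$ give functions with disjoint sets of complex poles. These functions are linearly independent, so $r=\infty$. Hence, when the two regimes coincide, no filter with $O(\log T)$ bits recovers the Gibbs density with vanishing error.

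### 5.2 Sinusoidal model with several frequencies

When $r=\infty$, it remains to ask how memory grows with accuracy. Take $x_t\in\mathbb R^p$ and
$$x_t=\alpha\sqrt2\,\sin(\theta^\top x_{t-1}+\pi/4)\,\mathbf e_1+v_t, \tag{3}$$
where $\mathbf e_1$ is the first coordinate vector. The prior and the target are those of Section 4.2. This is a multivariate SIN model with unknown amplitude. The phase makes the signal power the same for every $\theta$.

**Theorem 4.** *Let the data follow (3) with $\alpha=0$. Let $\beta(\varepsilon)$ be the infimum of the rates of filters with error at most $\varepsilon$. There are constants $c_p,C_p>0$ such that, for all sufficiently small $\varepsilon$,*
$$c_p\left(\frac{\log(1/\varepsilon)}{\log\log(1/\varepsilon)}\right)^p\le\beta(\varepsilon)\le C_p\left(\frac{\log(1/\varepsilon)}{\log\log(1/\varepsilon)}\right)^p .$$
*The upper bound is attained by the EPF approximation of the Gibbs density, with Taylor order $M\asymp\log(1/\varepsilon)/\log\log(1/\varepsilon)$ in $\theta$.*

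The proof is in Appendix E. In this example, no algorithm improves on the memory of the Taylor statistic by more than a factor depending on $p$.

## 6 Conclusion

On stationary, geometrically mixing data, a filter with logarithmic memory is asymptotically equivalent to a whole number of running sums, as judged jointly with additive statistics. This identifies the best attainable error for targets with a Gaussian limit. For the systems of Section 4.2 at zero gain, it also shows that separability is necessary for vanishing error.

The results hold as $T\to\infty$ with the rate and the data law fixed, and they give no speed of convergence. We have not determined the attainable laws when $2\beta$ is an integer. Targets with non-Gaussian limits, such as those produced by heavy tails, are not covered.

# Appendices

Matrix norms are Frobenius norms, and matrix inequalities are in the positive semidefinite order. Constants may change from line to line.

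## A Proof of Proposition 1

### A.1 Independent inputs

An *independent system* of length $n$ consists of:

- independent inputs $Z_1,\dots,Z_n$, not necessarily identically distributed;
- vectors $\xi_t=\xi_t(Z_t)\in\mathbb R^D$ with mean $0$, covariance $I$ and $|\xi_t|\le\Gamma$;
- finite-valued states $S_t=\operatorname{update}_t(S_{t-1},Z_t)$, with $S_0$ constant.

Put
$$\xi(s,t]=\sum_{s<i\le t}\xi_i,\qquad\zeta(s,t]=\mathbb E\big[\xi(s,t]\mid S_s,S_t\big].$$
For $s_0<\dots<s_k$, an event fixing $S_{s_0},\dots,S_{s_k}$ is a product of events, one for each block of inputs. Given these states, the blocks $(s_{i-1},s_i]$ are therefore independent, and the law of each depends only on its two end states. In particular,
$$\zeta(s_0,s_k]=\mathbb E\Big[\sum_i\zeta(s_{i-1},s_i]\ \Big|\ S_{s_0},S_{s_k}\Big]. \tag{4}$$
Given $Z_{1:s}$, the law of $\zeta(s,t]$ depends only on $S_s$ and has mean zero. By Jensen's inequality, its covariance is at most $(t-s)I$ and its fourth moment is at most $C(t-s)^2$, where $C=C(D,\Gamma)$.

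**Lemma 1.** *Fix $D$, $\Gamma$, an integer $d\ge0$ and $\beta<(d+1)/2$. Uniformly over independent systems with at most $n^\beta$ states at each time,*
$$\mathbb E|\zeta(0,n]|^2\le(d+o(1))\,n .$$

Adding up information over time lags goes back to Braverman et al. (2020). Averaging over scales resembles the method of Hochman and Shmerkin (2012).

*Proof.* We may assume $d<D$. Fix $\eta>0$, and put $r=d+1$ and $q=r+3$. Choose $\gamma\in(0,1/4)$ with
$$(1-\gamma)(1-4\gamma)\,r/2>\beta. \tag{5}$$
Let $L$ be a large integer. Constants $C$ do not depend on $L$ or $n$, and constants $C_L$ do not depend on $n$.

Put $J=\lfloor\log_L(n/\log n)\rfloor$ and $n_j=\lfloor n/L^J\rfloor L^j$ for $0\le j\le J$. Then $n_J\sim n$ and $J\log L\sim\log n$. By (4), it suffices to bound $\mathbb E|\zeta(0,n_J]|^2/n_J$.

**Step 1: a submartingale across scales.** A $j$-block is an interval $(kn_j,(k+1)n_j]$. Let $\tau$ be uniform on $\{0,\dots,n_J-1\}$ and independent of the inputs. Put $t_j=n_j\lfloor\tau/n_j\rfloor$ and
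$$\mathcal H_j=\sigma(t_j,Z_{1:t_j}),\qquad\zeta_j=\zeta(t_j,t_j+n_j],\qquad A_j=\mathbb E[\zeta_j\zeta_j^\top\mid\mathcal H_j]/n_j .$$
The $\sigma$-fields increase as $j$ decreases, and $0\le A_j\le I$. The quantity to be bounded is the constant $\operatorname{tr}A_J$.

For $i<j$, let $U$ be the sum of $\zeta$ over the $i$-blocks in $(t_j,t_j+n_j]$. These terms are martingale differences, so (4) gives
$$\mathbb E[A_i\mid\mathcal H_j]=\frac{\mathbb E[UU^\top\mid\mathcal H_j]}{n_j}=A_j+\frac{\mathbb E[(U-\zeta_j)(U-\zeta_j)^\top\mid\mathcal H_j]}{n_j}\ge A_j. \tag{6}$$
The product of two positive semidefinite matrices has nonnegative trace. Hence $\mathbb E\|A_i-A_j\|^2\le\mathbb E\|A_i\|^2-\mathbb E\|A_j\|^2$. For $q\le j\le J$, define
$$\delta_j=\mathbb E\operatorname{tr}(A_{j-q}-A_j)+\mathbb E\|A_{j-q}-A_j\|^2 .$$
Both terms are nonnegative, and telescoping gives
$$\sum_{j=q}^J\delta_j\le2qD. \tag{7}$$

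Let $E_j=\{\operatorname{tr}A_j\ge d+\eta\}$ and $E=\bigcap_{j=q}^JE_j$. Run the submartingale $\operatorname{tr}A_j$ from $j=J$ down to $j=q$, and stop it when $E_j$ first fails. This gives
$$\operatorname{tr}A_J\le d+\eta+D\,\mathbb P(E). \tag{8}$$
It remains to show that $\mathbb P(E)$ is small.

**Step 2: the memory locates a partial sum.** Fix $j\ge q$, and take $i=j-q$ in the definition of $U$. Write $U=U_j+U'+U''$. Here $U_j$ collects the blocks in $(t_j,t_{j-1}]$, $U'$ collects those in $(t_{j-1},t_{j-1}+n_{j-1}]$, and $U''$ collects the rest. Then
$$U_j-(\zeta_j-U'')=(U-\zeta_j)-U'.$$
By (6), the right side has second moment at most $2\delta_jn_j+2Dn_{j-1}$.

Given $\tau$, the vector $\zeta_j-U''$ is a function of $S_{t_j}$ and the states after time $\tau$. By the Markov property, the best predictor of $U_j$ from these states and $S_\tau$ is $g_j=\mathbb E[U_j\mid\tau,S_{t_j},S_\tau]$. So $\mathbb E|U_j-g_j|^2$ obeys the same bound. With $\rho=L^{\gamma-1/2}$, Chebyshev's inequality gives
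$$\mathbb P\big(|U_j-g_j|>\rho\sqrt{n_j}\big)\le2L\delta_j+2DL^{-2\gamma}. \tag{9}$$

**Step 3: the partial sum is spread out.** Let $E_j'=\{t_{j-1}-t_j\ge L^{-\gamma}n_j\}$. Its complement has probability at most $2L^{-\gamma}$. Condition on $\tau$ and $S_{t_j}$, which determine $A_j$, $E_j$ and $E'_j$.

The vector $U_j/\sqrt{n_j}$ is a sum of at most $L^q$ martingale differences, each with third moment at most $CL^{-3q/2}$. Replace them one at a time, starting with the last, by independent $N(0,L^{-q}A_j)$ vectors. By Taylor's formula, the expectation of a smooth function $f$ changes in total by at most
$$C\|\nabla^2f\|_\infty\,\epsilon_j+C\|\nabla^3f\|_\infty L^{-q/2},\qquad\epsilon_j=\mathbb E\big[\|A_{j-q}-A_j\|\mid\mathcal H_j\big].$$
Note that $\mathbb E\epsilon_j\le\sqrt{\delta_j}$.

Take $0\le f\le1$ equal to 1 on a ball of radius $\rho$ and to 0 outside the concentric ball of radius $2\rho$, with $k$-th derivatives of size $O(\rho^{-k})$. On $E_j$, the $r$-th largest eigenvalue of $A_j$ is at least $\eta/D$, because $A_j\le I$. On $E_j\cap E_j'$, the Gaussian sum thus has variance at least $L^{-\gamma}\eta/D$ along $r$ principal axes. It gives the larger ball mass at most $C(\rho L^{\gamma/2})^r$. Also $\rho^{-3}L^{-q/2}\le L^{-r/2}$. Hence, on $E_j\cap E_j'$,
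$$\sup_z\mathbb P\big(|U_j-z|\le\rho\sqrt{n_j}\mid\tau,S_{t_j}\big)\le CL^{-r(1-3\gamma)/2}+CL\epsilon_j. \tag{10}$$

**Step 4: the cost of one scale.** Write $P(S_\tau\mid\cdot)$ for a conditional mass function evaluated at the realized state. Put
$$\iota_j=\log\frac{P(S_\tau\mid\tau,S_{t_{j-1}})}{P(S_\tau\mid\tau,S_{t_j})},\qquad\lambda=\frac r2(1-4\gamma)\log L .$$
Given $(\tau,S_{t_j})$, compare the joint law of $(U_j,S_{t_{j-1}})$ and $S_\tau$ with the product of their marginals. By the Markov property, the density of the former with respect to the latter is $e^{\iota_j}$.

This has two consequences. First, $\mathbb P(\iota_j\le-x)\le e^{-x}$, so $\mathbb E\,\iota_j^-\le1$. Second, $g_j$ is independent of $U_j$ under the product law. The conditional probability of $\{\iota_j\le\lambda,\ |U_j-g_j|\le\rho\sqrt{n_j}\}$ is therefore at most $e^\lambda$ times the left side of (10). Together with (9), this gives
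$$\mathbb P(E_j,\ \iota_j\le\lambda)\le CL^{-\gamma/2}+C_L(\delta_j+\sqrt{\delta_j}),$$
and hence
$$\mathbb E\big[\mathbf 1_{E_j}(\lambda-\iota_j)^+\big]\le\lambda\big(CL^{-\gamma/2}+C_L(\delta_j+\sqrt{\delta_j})\big)+1. \tag{11}$$

**Step 5: adding the scales.** Put $J'=J-q+1$ and $\iota=-\log P(S_\tau\mid\tau)$. Since $t_J=0$, telescoping gives $\sum_{j=q}^J\iota_j\le\iota$. There are at most $n^\beta$ states, so $\mathbb P(\iota>x)\le n^\beta e^{-x}$. By (5), $\iota\le(1-\gamma)J'\lambda$ with probability $1-o(1)$.

When this inequality and $E$ both hold, $\sum_j\mathbf 1_{E_j}(\lambda-\iota_j)^+\ge\gamma J'\lambda$. Markov's inequality, (7) and (11) now yield
$$\mathbb P(E)\le o(1)+\gamma^{-1}\big(CL^{-\gamma/2}+C_LJ^{-1/2}+\lambda^{-1}\big).$$
Insert this in (8). Let $n\to\infty$, then $L\to\infty$, then $\eta\to0$. All bounds are uniform over the systems considered. ∎

### A.2 Reduction to independent inputs

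**Lemma 2.** *Let $W_T$ be additive and let $\varepsilon>0$. There are $\ell$ and $\Gamma$ with the following property. Put $n=\lfloor T/\ell\rfloor$ and $\mathcal E=(X_{k\ell})_k$. On an enlarged probability space there are vectors $\xi_1,\dots,\xi_n$ with*
$$\limsup_T\mathbb E\Big|W_T-n^{-1/2}\sum_k\xi_k\Big|^2\le\varepsilon$$
*that, conditionally on $\mathcal E$, form an independent system with the states $S_0,S_\ell,\dots,S_{(n-1)\ell},S_T$ of any filter.*

*Proof.* Let $Z_k$ consist of the observations and seeds at times in $((k-1)\ell,k\ell]$, together with a fresh vector of $D$ independent signs. Append the final incomplete block to $Z_n$. By the Markov property, the $Z_k$ are independent given $\mathcal E$.

Take a centered window function $\varphi$ with long-run covariance $I$ that approximates $W_T$ to within $\varepsilon/4$ in Definition 1. We show that the further errors below vanish as $\ell\to\infty$.

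Let $\chi_k=\ell^{-1/2}\sum\varphi_t$, summed over the windows in block $k$ that are at distance at least $\sqrt\ell$ from both ends. By (1), the omitted terms contribute $O(\ell^{-1/2})$ to the limiting mean square error. Also $\operatorname{Cov}\chi_k\to I$ and $|\chi_k|\le C\sqrt\ell$.

Put $\bar\chi_k=\mathbb E[\chi_k\mid\mathcal E]$ and $\Sigma_k=\operatorname{Cov}(\chi_k\mid\mathcal E)$. Both depend only on the pair $(X_{(k-1)\ell},X_{k\ell})$. The joint law of this pair and $\chi_k$ is within $C\varrho^{\sqrt\ell}$ of the product law. Hence
$$\mathbb E|\bar\chi_k|^2\le C\ell\varrho^{\sqrt\ell},\qquad\mathbb E\|\Sigma_k-I\|\to0 .$$
The $\bar\chi_k$ are centered, and their covariance at lag $i\ge2$ is at most $C\ell\varrho^{(i-1)\ell}$. So $n^{-1}\mathbb E|\sum_k\bar\chi_k|^2\to0$ as $\ell\to\infty$, uniformly in $n$.

If $\Sigma_k\ge I/2$, set $\xi_k=\Sigma_k^{-1/2}(\chi_k-\bar\chi_k)$. Otherwise let $\xi_k$ be the vector of signs. Given $\mathcal E$, the $\xi_k$ have mean 0, covariance $I$ and norm at most $C\sqrt\ell$. The differences $\xi_k-(\chi_k-\bar\chi_k)$ are conditionally independent and centered. In both cases their conditional second moment is at most $C\|\Sigma_k-I\|$. Their normalized sum thus tends to zero in $L^2$ as $\ell\to\infty$, uniformly in $n$. ∎

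To prove Proposition 1, choose $\beta<\beta'<(d+1)/2$, so that $T^\beta\le n^{\beta'}$ for large $T$. Put $W'=n^{-1/2}\sum_k\xi_k$ and apply Lemma 1 conditionally on $\mathcal E$. Then
$$\|\mathbb E[W_T\mid S_T]\|_2\le\|\mathbb E[W'\mid S_T,\mathcal E]\|_2+\|W_T-W'\|_2\le\sqrt d+\sqrt\varepsilon+o(1).$$
Since $\varepsilon$ is arbitrary, the proposition follows. ∎

## B Proof of Theorem 1

**(b) implies (a).** By Section 3, each separable filter of rank $d$ can be run at rate $\beta$ without changing its limit law. Take a sequence of them whose limit laws tend to $\mu$, and move along it sufficiently slowly as $T$ grows.

**(c) implies (b).** Fix a sensing rule. Approximate $W_T$ by a window function $\varphi$ with long-run covariance $I$. The normalized partial sums of $\varphi-\mathbb E\varphi$ converge to $B$. Where the rule observes a direction $e$, sum the integer-valued function $\lfloor R\langle e,\varphi_t\rangle\rfloor$, and scale the partition by $R$.

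By (1), rounding changes the normalized sums, divided by $R$, by $O(1/R)$ in $L^2$. For large $R$ their limit is nondegenerate, so the cell boundaries are null. Let $R\to\infty$ and then refine $\varphi$. The limit laws of these separable filters converge to the law of $(a,B_1)$.

**(a) implies (c).** Compose the output with finite-valued maps $\mathcal A\to\mathcal A$ that are $\mu$-almost everywhere continuous and tend to the identity in $\mu$-probability. This reduces the claim to a finite set $\mathcal A$.

The closed set in (c) is convex, because a rule may begin with a random symbol. For a bounded continuous $u$ on $\mathcal A\times\mathbb R^D$, let $v(u)$ be the supremum of $\mathbb E\,u(a,B_1)$ over rules of rank $d$. By the separation theorem, it suffices to show that $\int u\,d\mu\le v(u)$. All the laws involved have second marginal $N(0,I)$, so we may assume that each $u(a,\cdot)$ is smooth and compactly supported.

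Since $u$ is then Lipschitz, Lemma 2 reduces the claim to the bound
$$\mathbb E\,u\big(a,n^{-1/2}\xi(0,n]\big)\le v(u)+o(1). \tag{12}$$
This must hold uniformly over independent systems with a given $\Gamma$ and at most $n^{\beta'}$ states, where $\beta'<(d+1)/2$, and over outputs $a=a(S_n)$. We prove (12) by comparison with a control problem. The smoothing of its value function is a device of Krylov; see Krylov (2020).

**Step 1: the control problem.** Let $\mathcal K=\{A:0\le A\le I,\ \operatorname{tr}A\le d\}$, let $N\sim N(0,I)$, and fix an integer $K$. Define $V_k(x,Q)$ for $0\le Q\le(k/K)I$ by
$$V_K(x,Q)=\max_a\mathbb E\,u\big(a,x+(I-Q)^{1/2}N\big),$$
$$V_{k-1}(x,Q)=\max_{A\in\mathcal K}\mathbb E\,V_k\big(x+(A/K)^{1/2}N,\ Q+A/K\big). \tag{13}$$
These functions are bounded and uniformly continuous. They are Lipschitz in $x$ with the same constant as $u$.

**Step 2: $V_0(0,0)\le v(u)$.** Divide $[0,1]$ into $K$ periods. Suppose that $A=\sum_i\lambda_ie_ie_i^\top\in\mathcal K$ has eigenvalues that are multiples of $1/R$. Split a period into $R$ equal stages. List $e_1$ exactly $R\lambda_1$ times, then $e_2$ exactly $R\lambda_2$ times, and so on. Deal this list cyclically to the stages, as in McNaughton (1959). Each stage receives at most $d$ directions, and they are distinct.

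The observed part of the Brownian increment over the period is then $N(0,A/K)$. The unobserved part is independent of the observations and is $N(0,(I-A)/K)$. If the matrices are chosen adaptively, it follows that, given all observations, $B_1\sim N(x,I-Q)$. Here $x$ is the sum of the observed parts, and $Q$ is the sum of the matrices $A/K$.

Matrices with rational eigenvalues are dense in $\mathcal K$. Restrict the maximum in (13) to a fine finite net of them, and make each choice using finely rounded observations. This defines a sensing rule. By uniform continuity, its payoff can be brought arbitrarily close to $V_0(0,0)$.

**Step 3: snapshots of the memory.** We may assume that $K$ divides $n$. Otherwise, merge the leftover inputs into the last one and drop their $\xi_t$, at a cost $o(1)$. Put $s_k=kn/K$ and $\mathcal G_k=\sigma(S_{s_0},\dots,S_{s_k})$, and define
$$w_k=\frac{\xi(s_{k-1},s_k]}{\sqrt n},\qquad z_k=\frac{\zeta(s_{k-1},s_k]}{\sqrt n},\qquad A_k=K\,\mathbb E[z_kz_k^\top\mid\mathcal G_{k-1}].$$
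Apply Lemma 1, with a slightly larger exponent, to block $k$ started from each possible state. It gives $\operatorname{tr}A_k\le d+o(1)$ uniformly. So there are $\mathcal G_{k-1}$-measurable matrices $\tilde A_k\in\mathcal K$ with $\|\tilde A_k-A_k\|=o(1)$. Put $U_k=\sum_{i\le k}z_i$ and $Q_k=\sum_{i\le k}\tilde A_i/K$.

Given $\mathcal G_K$, the residuals $w_k-z_k$ are independent and centered. Their conditional covariances $R_k$ are $\mathcal G_k$-measurable and satisfy
$$\mathbb E[R_k\mid\mathcal G_{k-1}]=(I-A_k)/K,\qquad\mathbb E\|R_k\|^2\le CK^{-2}.$$
Orthogonality of martingale differences gives $\mathbb E\|\sum_kR_k-(I-Q_K)\|\le CK^{-1/2}+o(1)$.

Conditionally on $\mathcal G_K$, replace the residuals one at a time by Gaussian vectors with the same covariances. The expected cost is at most $C\sum_k\mathbb E|w_k-z_k|^3\le CK^{-1/2}$. The map $\Sigma\mapsto\mathbb E\,u(a,x+\Sigma^{1/2}N)$ is Lipschitz, and the output is $\mathcal G_K$-measurable. Therefore
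$$\mathbb E\,u\big(a,n^{-1/2}\xi(0,n]\big)\le\mathbb E\,V_K(U_K,Q_K)+CK^{-1/2}+o(1). \tag{14}$$

**Step 4: comparison.** Convolve $V_k$ in $x$ with a smooth probability density of radius $\kappa$, and call the result $V_k^\kappa$. It differs from $V_k$ by at most $C\kappa$. Its second and third derivatives in $x$ are $O(\kappa^{-1})$ and $O(\kappa^{-2})$. Averaging (13) shows that, for every $A\in\mathcal K$,
$$V_{k-1}^\kappa(x,Q)\ge\mathbb E\,V^\kappa_k\big(x+(A/K)^{1/2}N,\ Q+A/K\big).$$
Compare $z_k$ with $(\tilde A_k/K)^{1/2}N$ by Taylor's formula. This gives
$$\mathbb E[V_k^\kappa(U_k,Q_k)\mid\mathcal G_{k-1}]\le V_{k-1}^\kappa(U_{k-1},Q_{k-1})+C\kappa^{-2}K^{-3/2}+o(1).$$
Sum over $k$ and take $\kappa=K^{-1/6}$. With (14) and Step 2, the left side of (12) is at most $v(u)+CK^{-1/6}+o(1)$. Since $C$ does not depend on $K$, (12) follows. ∎

## C Proof of Theorem 2

Write $W^{\le D}$ for the first $D$ coordinates of $W$.

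**Part (i).** Given $\varepsilon>0$, choose $D$ and a finite-valued, almost everywhere continuous map $F^\varepsilon$ on $\mathbb R^D$ with $\mathbb E\operatorname{dist}(F(W),F^\varepsilon(W^{\le D}))\le\varepsilon$. By Definition 2,
$$\limsup_T\mathbb E\operatorname{dist}\big(F_T,F^\varepsilon(W_T^{\le D})\big)\le\varepsilon. \tag{15}$$
The loss $\operatorname{dist}(a,F^\varepsilon(w))$ depends on $a$ only through finitely many distances in $[0,1]$. We can therefore replace the output of any filter by an element of a fixed finite set, changing this loss by at most $\varepsilon$.

Pass to a subsequence that attains the lower limit in (i) and along which the modified pair $(a_T,W_T^{\le D})$ converges in law. The loss is almost everywhere continuous under every law with Gaussian second marginal. Theorem 1 and (15) give a separable filter of rank $d$ whose error exceeds that lower limit by at most $4\varepsilon$. This proves the first claim.

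For the second claim, move slowly along a sequence of separable filters whose errors tend to $e_d$.

**Part (ii), sufficiency.** Suppose that $F(W)$ is a function of at most $d$ orthonormal linear forms. Approximate that function by a step function, and the forms by finitely supported orthonormal forms. We obtain a map $F^\varepsilon$ as above such that $F^\varepsilon(B_1)$ is the output of a one-stage sensing rule of rank $d$. Theorem 1 and (15) give $e_d\le\varepsilon$.

**Part (ii), necessity.** Suppose that $e_d=0$. By (i) and Theorem 1, for every $D$ the law of $(F(W),W^{\le D})$ is a limit of laws of sensing rules of rank $d$.

We find the relevant directions from gradients of a Gaussian smoothing, an idea also used by De et al. (2019). For continuous $u:\mathcal A\to[-1,1]$ and $\lambda\in\ell^2$, put $f=u\circ F$ and
$$\Phi_u(\lambda)=\mathbb Ef(W+\lambda)=\mathbb E\big[f(W)e^{\langle\lambda,W\rangle-|\lambda|^2/2}\big].$$
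This function is continuously differentiable, with $\nabla\Phi_u(\lambda)=\mathbb E[Wf(W+\lambda)]\in\ell^2$. Let $\mathcal V$ be the span of these gradients, over all $u$ and all finitely supported $\lambda$. We claim that $\dim\mathcal V\le d$.

Suppose instead that $v_i=\nabla\Phi_{u_i}(\lambda_i)$, $1\le i\le d+1$, are linearly independent. Constants below depend only on the $v_i$ and $\lambda_i$. Fix a small $s\in(0,1/2)$.

Put $f_{i,D}(W^{\le D})=\mathbb E[u_i(F(W))\mid W^{\le D}]$, and let $v_{i,D}$ be the truncation of $v_i$ to $D$ coordinates. Choose $D$ so large that every $\lambda_i$ is supported in the first $D$ coordinates and
$$|v_i-v_{i,D}|<s,\qquad\|u_i(F(W))-f_{i,D}(W^{\le D})\|_2<s .$$
Then some sensing rule of rank $d$ satisfies
$$\|u_i(a)-f_{i,D}(B_1)\|_2<s\quad\text{for all } i. \tag{16}$$
Weak convergence suffices here, because the second marginal is fixed and $f_{i,D}$ can be approximated in $L^2$ by bounded continuous functions.

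Let $P_t$ be the projection onto the directions observed at time $t$, with $P_t=0$ after the rule stops. Let $\Delta=\int_0^s(I-P_t)\,dB_t$ be the unobserved part of $B_s$. It has mean zero given the initial symbol, the observed components of the path up to time $s$, and all increments after time $s$. Together these determine $a$. Moreover,
$$R:=\mathbb E\,\Delta B_s^\top=\mathbb E\,\Delta\Delta^\top=s(I-\bar P),\qquad\bar P\ge0,\quad\operatorname{tr}\bar P\le d, \tag{17}$$
where $\bar P=s^{-1}\,\mathbb E\int_0^sP_t\,dt$.

Let $g_i$ be the likelihood ratio that shifts the mean of $B_1-B_s$ to $\lambda_i$. It is a function of $B_1-B_s$, and $\|g_i\|_2\le C$. By the previous paragraph, $\mathbb E[\Delta\,u_i(a)g_i]=0$. Since $g_i$ is independent of $\Delta$, (16) and the Cauchy–Schwarz inequality give, for every unit vector $e$,
$$\big|\mathbb E[\langle e,\Delta\rangle f_{i,D}(B_1+\lambda_i)]\big|=\big|\mathbb E[\langle e,\Delta\rangle f_{i,D}(B_1)g_i]\big|\le Cs^{3/2}. \tag{18}$$

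Conditioning on the past at time $s$ multiplies the norm of a Hermite polynomial of degree $k$ in $B_1$ by $s^{k/2}$. The conditional expectation of $f_{i,D}(B_1+\lambda_i)$ is therefore a constant, plus $\langle v_{i,D},B_s\rangle$, plus a remainder of $L^2$ norm at most $s$. Inserting this in (18) gives $|Rv_{i,D}|\le Cs^{3/2}$.

For small $s$, the $v_{i,D}$ are uniformly linearly independent. So the trace of $I-\bar P$ compressed to their span is at most $C\sqrt s$. By (17), this trace is at least $(d+1)-d=1$. This is a contradiction for small $s$, and the claim follows.

By continuity, $\nabla\Phi_u(\lambda)\in\mathcal V$ for all $\lambda\in\ell^2$. Thus $\Phi_u(\lambda)=\Phi_u(P_{\mathcal V}\lambda)$, where $P_{\mathcal V}$ is the orthogonal projection. This says that $f(W)$ and $\mathbb E[f(W)\mid\langle v,W\rangle,\ v\in\mathcal V]$ have the same inner product with every $e^{\langle\lambda,W\rangle}$. These exponentials span a dense subspace of $L^2$, so the two variables agree almost surely. Applying this to a countable family of functions $u$ that generates the Borel sets of $\mathcal A$ shows that $F$ has rank at most $d$. ∎

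## D Proof of Theorem 3

Rescale the gain by $b=\sqrt T\alpha$, which preserves total variation. With $v_t=x_t-f^0(x_{t-1})$, put
$$G_T(\theta)=\frac1{\sqrt T}\sum_{t=2}^T\langle v_t,f_\theta(x_{t-1})\rangle,\qquad\sigma_T^2(\theta)=\frac1T\Big(1+\sum_{t=2}^T|f_\theta(x_{t-1})|^2\Big).$$
The Gibbs density of $(b,\theta)$ is $\Psi(G_T,\sigma_T^2)$, where
$$\Psi(g,\sigma^2)(b,\theta)\propto\exp\big(b\,g(\theta)-b^2\sigma^2(\theta)/2\big). \tag{19}$$
Under (19), $\theta$ has density proportional to $\sigma^{-1}e^{g^2/(2\sigma^2)}$, and $b\mid\theta\sim N(g/\sigma^2,1/\sigma^2)$. So $\Psi$ is continuous from pairs of continuous functions with $\sigma^2>0$, in the uniform norm, to densities in total variation.

The limit of $G_T$ is the usual Gaussian process for a parameter that is unidentified under the null; compare Hansen (1996). To verify convergence, note that Burkholder's inequality gives
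$$\mathbb E|G_T(\theta)-G_T(\theta')|^k\le C_k|\theta-\theta'|^k\qquad(k\ge2).$$
Kolmogorov's criterion with $k>p$ gives tightness in $C([-1,1]^p)$. By the martingale central limit theorem, $G_T\Rightarrow G$, a continuous centered Gaussian process with covariance $\langle f_\theta,f_{\theta'}\rangle_{L^2(\pi)}$. The ergodic theorem and the Lipschitz bound give $\sigma_T^2\to\sigma^2$ uniformly, where $\sigma^2(\theta)=\|f_\theta\|_{L^2(\pi)}^2>0$.

Apply Gram–Schmidt to $f_{\theta_1},f_{\theta_2},\dots$ for a dense sequence $(\theta_j)$. This gives $r$ orthonormal functions $l_i$, each with all moments. Put
$$W_T^i=T^{-1/2}\sum_t\langle v_t,l_i(x_{t-1})\rangle .$$
Finite initial segments of $W_T$ are additive, by (1) and martingale orthogonality. Each $W_T^i$ is a finite linear combination of values of $G_T$. Hence
$$\big(\Psi(G_T,\sigma_T^2),W_T\big)\Rightarrow\big(\Psi(G,\sigma^2),W\big).$$

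Almost surely, $W$ and $G$ determine each other. The density $\Psi(G,\sigma^2)$ determines $G$ through the conditional mean of $b$. So the target has a Gaussian limit $F$, and $F(W)$ determines all $r$ coordinates of $W$. Fewer than $r$ linear forms cannot determine these coordinates, since some nonzero linear form is independent of them. Thus $F$ has rank $r$.

Theorem 2 now applies, with $d=r$ when $\beta>r/2$ and with $d=\lfloor2\beta\rfloor<r$ when $\beta<r/2$. Finally, $r<\infty$ holds exactly when the $f_\theta$ are linear combinations of finitely many functions in $L^2(\pi)$. This is the stated factorization. ∎

## E Proof of Theorem 4

Constants here depend only on $p$. The states are independent $N(0,I)$ vectors, and $\sqrt2\sin(z+\pi/4)=\cos z+\sin z$. In the notation of Appendix D,
$$\sigma^2\equiv1,\qquad\mathbb E\,G(\theta)G(\theta')=e^{-|\theta-\theta'|^2/2}.$$
We write $\|\cdot\|_{L^2}$ for the norm under the uniform law on the cube, and $\nu$ for a multi-index.

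**Lower bound.** Consider a filter of rate $\beta$ and error at most $\varepsilon$. Put $R^2=\log(1/\varepsilon)$.

We first recover $G_T$ from the output. Among continuous functions $g$ with $\|g\|_\infty\le R$, choose $\hat g$ to minimize $\operatorname{dist}(a_T,\Psi(g,1))$ up to $1/T$. On the event $\|G_T\|_\infty\le R$,
$$\operatorname{dist}\big(\Psi(\hat g,1),\Psi(G_T,1)\big)\le2\operatorname{dist}\big(a_T,\Psi(G_T,1)\big)+1/T .$$
The right side has expectation at most $2\varepsilon+o(1)$, since $\sigma_T^2\to1$ uniformly and $G_T$ is tight.

On the same event, the $\theta$-marginal of $\Psi(G_T,1)$ has density at least $e^{-R^2/2}$ relative to the uniform law. The conditional laws of $b$ are $N(\hat g(\theta),1)$ and $N(G_T(\theta),1)$, and their distance is at least $c|\hat g(\theta)-G_T(\theta)|^2/R^2$. The distance between conditional laws, averaged under one marginal, is at most twice the distance between the joint laws. Hence
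$$\|\hat g-G_T\|_{L^2}^2\le CR^2e^{R^2/2}\operatorname{dist}\big(\Psi(\hat g,1),\Psi(G_T,1)\big).$$

The supremum of a continuous Gaussian process on a cube has a Gaussian tail, by Fernique's theorem. So $\limsup_T\mathbb P(\|G_T\|_\infty\ge R)\le Ce^{-cR^2}$. Also $\mathbb E\|G_T\|_{L^2}^4\le C$. Using the Cauchy–Schwarz inequality on the exceptional event, we obtain, for some $c_0>0$ and all small $\varepsilon$,
$$\limsup_T\mathbb E\|\hat g-G_T\|_{L^2}^2\le\varepsilon^{c_0}. \tag{20}$$

Let $\lambda_1\ge\lambda_2\ge\cdots$ be the eigenvalues of the covariance operator of $G$, with orthonormal eigenfunctions $\psi_i$. Its kernel has the expansion
$$e^{-|\theta-\theta'|^2/2}=\sum_\nu\frac{k_\nu(\theta)k_\nu(\theta')}{\nu!},\qquad k_\nu(\theta)=\theta^\nu e^{-|\theta|^2/2}.$$
The operator therefore dominates $(M!)^{-1}\sum_{|\nu|\le M}k_\nu\otimes k_\nu$. Expansion in Legendre polynomials shows that the coefficient vector of a polynomial of degree at most $M$ has norm at most $C^{M+1}$ times its $L^2$ norm. The Gram matrix of these $k_\nu$ thus has least eigenvalue at least $c^{M+1}$. Hence
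$$\lambda_D\ge c^{M+1}/M!\qquad\text{for }D=\binom{M+p}{p}. \tag{21}$$

The vector $W_T=(\lambda_i^{-1/2}\langle G_T,\psi_i\rangle)_{i\le D}$ is additive, by (1). Suppose that $\beta<D/2$. Proposition 1 with $d=D-1$ shows that every estimate of $W_T$ based on $S_T$ has mean square error at least $1-o(1)$. The left side of (20) is then at least $\lambda_D$.

Take $M=\lfloor(c_0/2)\log(1/\varepsilon)/\log\log(1/\varepsilon)\rfloor$. For small $\varepsilon$, (21) gives $\lambda_D>\varepsilon^{c_0}$, which contradicts (20). Therefore $\beta\ge D/2\ge M^p/(2\,p!)$.

**Upper bound.** The EPF replaces $\cos z+\sin z$ by its Taylor polynomial of degree $M$. Its density is $\Psi(G_{T,M},\sigma^2_{T,M})$, where both functions are defined as in Appendix D with this replacement. It is determined by the sums
$$\sum_tx_{t,1}\,x_{t-1}^\nu\quad(|\nu|\le M),\qquad\sum_tx_{t-1}^\nu\quad(|\nu|\le2M).$$
Store these $O(M^p)$ numbers and the previous state with range $T^2$ and precision $T^{-3}$. For fixed $M$, the effects of rounding and overflow vanish as $T\to\infty$. The rate is $O(M^p)$.

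To bound the error, write $G_T(\theta)=\sum_\nu\pm\theta^\nu\gamma_\nu/\nu!$, where $\gamma_\nu=T^{-1/2}\sum_tx_{t,1}x_{t-1}^\nu$. We have $\mathbb E\gamma_\nu^2\le\mathbb E\,x_1^{2\nu}\le2^{|\nu|}\nu!$. Thus $\mathbb E\|G_T\|_\infty\le C$ and
$$\mathbb E\|G_T-G_{T,M}\|_\infty\le\delta:=\sum_{|\nu|>M}\frac{2^{|\nu|/2}}{\sqrt{\nu!}}\le\frac{C^{M+1}}{\sqrt{M!}} .$$
The same series bounds the Taylor remainder of $f_\theta$ in $L^2(\pi)$. So, for large $M$, $\sigma_{T,M}^2$ converges uniformly to a function within $C\delta$ of 1.

Outside an event of probability $C\delta^{1/8}+o(1)$, we therefore have
$$\|G_T\|_\infty\le\delta^{-1/8},\qquad\|G_T-G_{T,M}\|_\infty\le\delta^{1/2},\qquad\|\sigma_T^2-1\|_\infty+\|\sigma_{T,M}^2-1\|_\infty\le C\delta .$$
By the formulas after (19), the logarithms of the two unnormalized $\theta$-marginals then differ by at most $C\delta^{3/8}$. The conditional laws of $b$ differ by at most $C\delta^{1/2}$ in total variation. The error is thus at most $C\delta^{1/8}$. This is below $\varepsilon$ when $M$ is a sufficiently large constant multiple of $\log(1/\varepsilon)/\log\log(1/\varepsilon)$. ∎
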